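# Random order greedy beyond 4 parts: the limits of legal proofs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $f$ be a monotone submodular function on a finite universe, with $f(\emptyset)=0$, and write $f(b|A)=f(A\cup\{b\})-f(A)$. The universe is divided into non-empty parts $P_1,\dots,P_r$, and we wish to pick one element from each part so as to maximize $f$. Denote the optimal value by $\mathrm{OPT}$. *Random order greedy* is the following heuristic:

1. Start with the empty set, and put the parts in a uniformly random order.
2. Visit the parts in this order, adding from each an element of largest marginal value.

As in [Fil18], we assume throughout that ties are broken without looking ahead:

*The element chosen from a part depends only on the sequence of parts visited so far.*

**Definition 1.1.** The number $\rho(r)$ is the infimum, over all instances with $r$ parts and all such tie-breaking rules, of the expected value of the output divided by $\mathrm{OPT}$.

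The bound $\rho(r)\ge 1/2$ is classical [FNW78]. Korula, Mirrokni and Zadimoghaddam [KMZ18] beat $1/2$ in the special case of submodular welfare, and Buchbinder, Feldman, Filmus and Garg [BFFG20] proved that $\rho(r)\ge 0.5096$ for all $r$. For welfare with second-order supermodular valuations, Bei, Tang and Wu [BTW26] recently obtained $0.5119$.

Much more is known for few parts. Filmus [Fil18] showed that $\rho(2)=2/3$, $\rho(3)=7/12$ and $103/180\le\rho(4)\le 19/33$, and announced the bound $\rho(4)\le 207/361$. His lower bounds come from a proof system, that of *legal proofs*, which we recall in Section 2. Let $g_t$ be the expected gain of the algorithm in step $t+1$. A legal proof has a weight vector $w$, and certifies that

$$w_0g_0+\dots+w_{r-1}g_{r-1}\ge \mathrm{OPT}.$$

For instance, on two parts there are legal proofs of $2g_0\ge\mathrm{OPT}$ and of $g_0+3g_1\ge\mathrm{OPT}$, and their sum gives $\rho(2)\ge 2/3$.

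**Definition 1.2.** The number $\lambda(r)$ is the best ratio that legal proofs can certify. That is, it is the maximum of $\sum_k\alpha_k$ over all $\alpha_k\ge0$ and all weight vectors $w^k$ of legal proofs such that $\sum_k\alpha_kw^k\le(1,\dots,1)$.

Thus $\lambda(r)\le\rho(r)$, with equality for $r\le3$. Since $\lambda(r)$ can be computed by enumeration, one might hope that a large enough search would determine $\rho(r)$ for any $r$. We show that this fails for five parts.

**Theorem 1.3.** *We have $\lambda(5)=199/360$, whereas $477/860\le\rho(5)\le 14/25$. In particular, $\lambda(5)<\rho(5)$.*

Numerically, $\lambda(5)\approx0.5528$ and $0.5546\le\rho(5)\le0.56$. The results quoted above only place $\rho(5)$ between $0.5096$ and $0.5735$. To get past $\lambda(5)$, we add to the proof system a rule which lets several proofs exchange what they have derived.

We also estimate the reach of the original system when the number of parts is large.

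**Theorem 1.4.** *We have $49/96-O(1/r)\le\lambda(r)\le 89/169+O(1/r)$. Moreover, $\rho(r)\ge49/96$ for every $r$.*

So legal proofs give $0.5104$, slightly more than [BFFG20], but for large $r$ no collection of them gives $0.527$. The latter is a limit on the method and not on the algorithm: we do not prove that $\lambda(r)<\rho(r)$ for large $r$.

## 2 Legal proofs

In this section we recall the proof system of [Fil18], and then develop a way of reasoning about all legal proofs at once.

### 2.1 The system

We call $1,\dots,r$ *colors*. A *sequence* always consists of distinct colors. The *symbols* are $o_1,\dots,o_r$, together with $s_\sigma$ for every non-empty sequence $\sigma$. The color of $o_i$ is $i$, and the color of $s_\sigma$ is the last entry of $\sigma$. Put

$$O=\{o_1,\dots,o_r\},\qquad C_\sigma=\{s_\tau:\tau\text{ is a non-empty prefix of }\sigma\}.$$

**Definition 2.1.** A *line* is an expression $\sigma\to b$, where $\sigma$ is a sequence and $b$ is a symbol whose color does not appear in $\sigma$. Its *depth* is $|\sigma|$. The line can be applied to any set of symbols containing $C_\sigma$, and its effect is to add $b$ to the set.

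A *legal proof* is a list of lines which can be applied in turn to the empty set, resulting in a set containing $O$. Its *weight* is $(w_0,\dots,w_{r-1})$, where $w_t$ counts the lines of depth $t$.

We group lines having the same left-hand side. We write "run $123$" for the lines $\emptyset\to s_1$, $1\to s_{12}$, $12\to s_{123}$, and similarly for other sequences.

Given an instance, interpret $o_i$ as the element of $P_i$ in a fixed optimal solution. Interpret $s_\sigma$ as the element chosen in step $|\sigma|$ when the order begins with $\sigma$. For a set $X$ of symbols, let $F(X)$ be the expected value under $f$ of its interpretation, after the colors have been renamed by a uniformly random permutation. The function $F$ is monotone and submodular, with $F(\emptyset)=0$ and $F(O)=\mathrm{OPT}$.

**Lemma 2.2.** *Applying a line of depth $t$ to $X$ increases $F(X)$ by at most $g_t$.*

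*Proof.* Let the line be $\sigma\to b$, and let $c$ be the color of $b$. By submodularity and the greedy choice, $F(b|X)\le F(b|C_\sigma)\le F(s_{\sigma c}|C_\sigma)=g_t$. $\square$

Hence a legal proof certifies $\sum_t w_tg_t\ge\mathrm{OPT}$. The expected value of the output is $\sum_tg_t$, and so $\rho(r)\ge\lambda(r)$.

Given *prices* $p_0,\dots,p_{r-1}\ge0$, the *cost* of a proof is $\sum_tw_tp_t$. Only finitely many legal proofs derive no symbol twice, so linear programming duality gives

$$\lambda(r)=\min\{p_0+\dots+p_{r-1}:\text{every legal proof costs at least }1\}.\tag{1}$$

### 2.2 The tree of a proof

Call a legal proof *normal* if it derives no symbol twice, and it derives $s_\sigma$ only after the rest of $C_\sigma$.

**Lemma 2.3.** *Every legal proof can be made normal by deleting and reordering lines.*

*Proof.* Keep only the first derivation of each symbol. Say that $\sigma$ is *reached* at the first moment when all of $C_\sigma$ is present. If $\sigma$ is never reached then $s_\sigma$ is never used, and we delete its line. Sort the remaining lines for the symbols $s_\sigma$ by the moment at which $\sigma$ is reached, breaking ties in favor of shorter sequences. Put the lines for $O$ last. For every line $\tau\to s_\sigma$, the sequence $\tau$ is reached strictly before $\sigma$, so the line is still applicable. $\square$

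In a normal proof, the sequences $\sigma$ for which $s_\sigma$ is derived form a tree $T$ rooted at the empty sequence. The vertex $\sigma$ inherits the color of $s_\sigma$. Let $h$ be the height of $T$. For $1\le t\le h$, we use the following notation:

- A color is *$t$-free* if it is missing from some vertex of length $t$. The number of $t$-free colors is $\varphi_t$.
- $Q_t$ consists of the $t$ non-root vertices on the path to the first vertex of length $t$ to be derived.
- $W_t=w_0+\dots+w_{t-1}$ is the number of lines of depth less than $t$.

**Lemma 2.4.** *In a normal proof, the following hold for $1\le t\le h$.*

(a) $W_t\ge t+r-\varphi_t$.

(b) *If some downward path of $y$ non-root vertices avoids $Q_t$, then $W_t\ge (t+r-\varphi_t)+(y-\varphi_t)$.*

(c) *If the longest common prefix of two distinct vertices of length $t$ has length $d$, then $W_t\ge(t+r-\varphi_t)+(r-d-\varphi_t)$.*

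*Proof.* The $t$ lines deriving $Q_t$ have depth less than $t$, since no vertex of length $t$ is available to them. A line deriving a symbol whose color is not $t$-free also has depth less than $t$, since otherwise the length $t$ prefix of its left-hand side would miss that color. Applying this to $O$ gives (a).

For (b), the vertices of a downward path have distinct colors, so at least $y-\varphi_t$ of them have colors that are not $t$-free.

For (c), one of the two paths leading down from the common prefix avoids $Q_t$. Its $t-d$ colors are different from the $r-t$ colors missing from its last vertex, and the latter are all $t$-free. Hence at least $r-d-\varphi_t$ of its colors are not $t$-free. $\square$

## 3 Five parts

In this section we prove that $\lambda(5)=199/360$.

### 3.1 Upper bound

We use the prices

$$(p_0,\dots,p_4)=(144,108,72,45,29),$$

whose sum is $398$. By (1), it suffices to show that every normal proof costs at least $720$. Vertices of length 5 are never used, so we can assume that $h\le4$.

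For $1\le t\le h$, let $1+e_t$ be the number of vertices of length $t$, and put $\Delta_t=2t-W_t$. The proof has $5+h+\sum_te_t$ lines, all of depth at most $h$. Its cost is therefore

$$p_h\Bigl(5+h+\sum_{t=1}^he_t\Bigr)+\sum_{t=1}^h(p_{t-1}-p_t)W_t=c_h-\sum_{t=1}^hz_t,$$

where

$$z_t=(p_{t-1}-p_t)\Delta_t-p_he_t,\qquad(c_0,\dots,c_4)=(720,720,720,738,767).$$

The differences $p_{t-1}-p_t$ are $36,36,27,16$.

The first vertex of length $t$ frees $5-t$ colors, and each further one frees at most $\min(t,5-t)$ new colors. By Lemma 2.4(a),

$$\Delta_t\le\varphi_t-(5-t)\le\min\bigl(t,\;e_t\min(t,5-t)\bigr).\tag{2}$$

Call $T$ *split* if it has exactly two vertices of length 2, and they have no color in common. We need two refinements of (2):

- If $T$ is not split and $e_2=1$, then $\varphi_2\le4$, and so $\Delta_2\le1$.
- If $T$ is split and $e_3=1$, then $\Delta_3\le1$. Indeed, if the two vertices of length 3 are siblings then $\varphi_3=3$. Otherwise their common prefix is empty and $\varphi_3\le4$, so Lemma 2.4(c) gives $W_3\ge5$.

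**Height at most 2.** Here $p_h\ge72$, and (2) shows that every $z_t\le0$.

**Height 3.** We need $z_1+z_2+z_3\le18$. If $T$ is not split then $z_1\le0$, $z_2\le0$ and $z_3\le9$. If $T$ is split then $e_1\ge1$, and we get $z_1\le-9$, $z_2\le27$ and $z_3\le0$.

**Height 4.** We need $z_1+\dots+z_4\le47$. In all cases $z_1\le7$, $z_3\le25$ and $z_4\le-13e_4$. If $T$ is not split then $z_2\le14$, and the sum is at most $46$.

Suppose that $T$ is split, so that $z_1+z_2\le7+43=50$. Take a longest path from the root through the vertex of length 2 which is not in $Q_4$, and let $y\ge2$ be its length. This path avoids $Q_4$, and $\varphi_4\le1+e_4$. Lemma 2.4(b) gives $\Delta_4\le2e_4+1-y$, and so

$$z_4\le\begin{cases}16(1-y)&\text{if }e_4=0,\\ 16(3-y)-29&\text{if }e_4=1,\\ -26&\text{if }e_4\ge2.\end{cases}$$

If $y=2$ then $z_4\le-13$. Moreover, all vertices of length 3 are siblings, so $\Delta_3\le\min(1,e_3)$ and $z_3\le0$. The sum is at most $37$.

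If $y\ge3$ then $z_4\le-26$. By the second refinement, $z_3\le81-58=23$. The sum is at most $47$, which completes the proof.

### 3.2 Lower bound

We use five legal proofs:

| Weight | Proof |
|---|---|
| $w^1=(5,0,0,0,0)$ | $\emptyset\to o_1,\dots,o_5$ |
| $w^2=(2,4,0,0,0)$ | $\emptyset\to s_1,o_1$; $\ 1\to o_2,\dots,o_5$ |
| $w^3=(2,2,3,0,0)$ | $\emptyset\to s_1,o_1$; $\ 1\to s_{12},o_2$; $\ 12\to o_3,o_4,o_5$ |
| $w^4=(1,1,4,4,0)$ | run $123$; $\ 123\to s_4,s_{45},o_4,o_5$; $\ 45\to o_1,o_2,o_3$ |
| $w^5=(1,1,1,3,9)$ | run $1234$; $\ 1234\to s_{1235},s_{1245},s_{345},o_5$; $\ 1235\to s_{124},s_{34},o_4$; $\ 1245\to s_3,o_3$; $\ 345\to o_1,o_2$ |

They satisfy

$$62w^1+155w^2+80w^3+180w^4+120w^5=1080\,(1,1,1,1,1),$$

and so $\lambda(5)\ge597/1080=199/360$.

## 4 A stronger lower bound method

A legal proof grows a single set. We now allow a proof to grow several sets, and to uncross them along the way.

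**Definition 4.1.** An *uncrossing proof of width $k$* maintains $k$ sets of symbols, initially empty. Each step is of one of two kinds:

1. Apply a line to one of the sets.
2. Replace two of the sets, $X$ and $Y$, by $X\cap Y$ and $X\cup Y$.

At the end, each of the $k$ sets must contain $O$. The weight of the proof counts its lines by depth, as before.

Uncrossing is a standard way of proving submodular inequalities; see Balister and Bollobás [BB12]. Abo Khamis, Ngo and Suciu [ANS16] draw a similar distinction, between chain proofs and submodularity proofs, for bounds on the size of database joins.

**Lemma 4.2.** *If an uncrossing proof has width $k$ and weight $w$, then $\sum_tw_tg_t\ge k\cdot\mathrm{OPT}$.*

*Proof.* Consider the sum of $F$ over the $k$ sets. It starts at $0$ and ends at $k\cdot\mathrm{OPT}$ or more. A line of depth $t$ increases it by at most $g_t$, by Lemma 2.2. Uncrossing cannot increase it, by submodularity. $\square$

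Taking linear combinations gives the following extension of [Fil18, Theorem 3.8].

**Theorem 4.3.** *Suppose that there are uncrossing proofs with widths $k_j$ and weights $w^j$, and that $\sum_j\alpha_jw^j\le(1,\dots,1)$, where $\alpha_j\ge0$. Then $\rho(r)\ge\sum_j\alpha_jk_j$.*

## 5 Five parts revisited

In this section we prove that $477/860\le\rho(5)\le14/25$, completing the proof of Theorem 1.3.

### 5.1 Upper bound

The example is a weighted coverage function. Each point has an *owner* $i$, and $O_i$ is the set of points owned by $i$. Each point also has a rule which specifies, for every order of the five colors, the step at which the point is *caught*, if any. Below, $u$ ranges over the four colors other than $i$, and $a,b$ are the positions of $i,u$ in the order.

- The point $x_i^{\ell,d}$ is caught at step $\ell$ if $a>\ell$, and at step $d$ otherwise. Here $\infty$ means never.
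- The point $y_{i,u}$ is caught at step $b$ if $b<\min(a,3)$. Failing that, it is caught at step 3 if $a\ge3$. Failing that too, it is caught at step 4 if $b=5$.
- The point $z_{i,u}$ is caught at step 1 if $b=1$. Failing that, it is caught at step 2 if $a\ge3$. Failing that too, it is caught at step 4 if $b=5$.

The types of points that we use, and their weights, appear at the top of the table below. Each $O_i$ has weight $120$, so $\mathrm{OPT}=600$.

Whether a point is caught at step $t$ depends only on the first $t$ colors. For $1\le|\sigma|\le4$, let $S_\sigma$ be the set of points caught at step $|\sigma|$ in orders beginning with $\sigma$. The part $P_c$ consists of $O_c$ and of all $S_\sigma$ such that $\sigma$ ends in $c$.

We claim that the algorithm can choose the sets $S_\sigma$ along the order for four steps, followed by the set $O_c$ of the last part. The construction is invariant under renaming colors, so it suffices to check the order $12345$.

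The table considers the sets in $P_{t+1}$ after $t$ steps, and counts their uncovered points of each type. A row labelled "length $k$" gives upper bounds valid for every $S_\sigma\in P_{t+1}$ with $|\sigma|=k$. Blank entries are zero.

| $t$ | Set | $x^{1,\infty}$ | $x^{2,\infty}$ | $x^{2,3}$ | $x^{2,4}$ | $x^{3,\infty}$ | $x^{3,4}$ | $x^{4,\infty}$ | $x^{\infty,\infty}$ | $y$ | $z$ | Gain |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| | *weight* | 24 | 7 | 8 | 1 | 12 | 4 | 14 | 26 | 2 | 4 | |
| 0 | $S_1$ | 4 | | | | | | | | 4 | 4 | **120** |
| 0 | $O_1$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 4 | 4 | 120 |
| 1 | $S_{12}$ | | 3 | 3 | 3 | | | | | 3 | 9 | **90** |
| 1 | $O_2$ | | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 3 | 3 | 90 |
| 1 | length 1 | 1 | | | | | | | | 4 | 4 | 48 |
| 2 | $S_{123}$ | | | 2 | | 2 | 2 | | | 6 | | **60** |
| 2 | $O_3$ | | | | | 1 | 1 | 1 | 1 | 2 | | 60 |
| 2 | length 1 | 1 | | | | | | | | 4 | 2 | 40 |
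| 2 | length 2 | | 2 | 2 | 2 | | | | | 3 | 5 | 58 |
| 3 | $S_{1234}$ | | | | 2 | | 3 | 1 | | 2 | 2 | **40** |
| 3 | $O_4$ | | | | | | | 1 | 1 | | | 40 |
| 3 | length 1 | 1 | | | | | | | | 2 | 2 | 36 |
| 3 | length 2 | | 2 | | 2 | | | | | 2 | 5 | 40 |
| 3 | length 3 | | | | | 2 | 2 | | | 3 | | 38 |
| 4 | $O_5$ | | | | | | | | 1 | | | **26** |
| 4 | length 1 | 1 | | | | | | | | | | 24 |
| 4 | length 2 | | 2 | | | | | | | | 3 | 26 |
| 4 | length 3 | | | | | 2 | | | | 1 | | 26 |
| 4 | length 4 | | | | | | | 1 | | 2 | 2 | 26 |

To verify the entries, note that the points $x_i^{\ell,d}$ uncovered after step $\ell$ are those with $i\le\ell$, and none remain after step $d$. The points $y_{i,u}$ uncovered after step 3, and the points $z_{i,u}$ uncovered after step 2, are those with $i\le2$ and $i<u$. Step 4 then covers the ones with $u=5$.

The sets $S_\sigma$ with $|\sigma|>t$ need no rows. Their total weights, for $|\sigma|=1,2,3,4$, are $120,90,60,40$, and so are at most the gain of the chosen set.

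Every boldface choice is therefore greedy. On every order the output has value $120+90+60+40+26=336$, and so $\rho(5)\le336/600=14/25$.

### 5.2 Lower bound

We give two uncrossing proofs of width 3. Each of them starts by building sets $X,Y,Z$. It then uncrosses $Y$ with $Z$, and $X$ with $Y\cup Z$. Finally, it extends each of the three resulting sets until it contains $O$.

The first proof has weight $w^6=(3,3,7,10,15)$:

| Set | Lines | Weight |
|---|---|---|
| $X$ | run $1234$; $\ 1234\to s_{1235},s_{1245},o_5$; $\ 1235\to s_{124},o_4$; $\ 1245\to s_3$ | $(1,1,1,1,6)$ |
| $Y$ | run $1234$; $\ 1234\to s_{1235},s_{45},o_5$; $\ 1235\to s_4,o_4$ | $(1,1,1,1,5)$ |
| $Z$ | run $312$; $\ 312\to s_4,s_{45},o_4,o_5$ | $(1,1,1,4,0)$ |
| $Y\cap Z$ | $45\to o_1,o_2,o_3$ | $(0,0,3,0,0)$ |
| $X\cap(Y\cup Z)$ | $12\to o_3$; $\ 1235\to s_{34}$; $\ 1234\to s_{345}$; $\ 345\to o_1,o_2$ | $(0,0,1,2,2)$ |
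| $X\cup Y\cup Z$ | $1245\to s_{453},o_3$; $\ 453\to o_1,o_2$ | $(0,0,0,2,2)$ |

Here $Y\cap Z=\{s_4,s_{45},o_4,o_5\}$ and $X\cap(Y\cup Z)=C_{1234}\cup\{s_{1235},s_3,o_4,o_5\}$.

The second proof has weight $w^7=(3,3,7,17,4)$:

| Set | Lines | Weight |
|---|---|---|
| $X$ | run $1234$; $\ 1234\to s_5,s_{125}$ | $(1,1,1,1,2)$ |
| $Y$ | run $125$; $\ 125\to s_3,s_{34},o_3,o_4$ | $(1,1,1,4,0)$ |
| $Z$ | run $512$; $\ 512\to s_3,s_{34},o_3,o_4$ | $(1,1,1,4,0)$ |
| $Y\cap Z$ | $34\to o_1,o_2,o_5$ | $(0,0,3,0,0)$ |
| $X\cap(Y\cup Z)$ | $12\to o_5$; $\ 125\to s_{53},s_{534},o_3,o_4$; $\ 534\to o_1,o_2$ | $(0,0,1,6,0)$ |
| $X\cup Y\cup Z$ | $1234\to s_{345},o_5$; $\ 345\to o_1,o_2$ | $(0,0,0,2,2)$ |

Here $Y\cap Z=\{s_3,s_{34},o_3,o_4\}$ and $X\cap(Y\cup Z)=C_{125}\cup\{s_5\}$.

Together with the first three proofs of Section 3.2, which have width 1, we get

$$122w^1+305w^2+356w^3+156w^6+60w^7=2580\,(1,1,1,1,1).$$

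By Theorem 4.3,

$$\rho(5)\ge\frac{122+305+356+3\cdot156+3\cdot60}{2580}=\frac{477}{860}.$$

## 6 Many parts

In this section we prove Theorem 1.4. We write $x^+=\max(x,0)$.

### 6.1 Upper bound

It is convenient to rescale. Put $\epsilon=13/r$, and give every color, vertex and line *mass* $\epsilon$. The *level* of a sequence $\sigma$ is $13-\epsilon|\sigma|$, the mass of the colors missing from it. The level of a line is that of its left-hand side.

Let $\theta$ be the smallest multiple of $\epsilon$ which is at least 3. We use the prices

$$p_t=\epsilon\max(13-\epsilon t,\theta).$$

Their sum is $\int_0^{13}\max(x,3)\,dx+O(\epsilon)=89+O(\epsilon)$. By (1), it suffices to show that every legal proof costs at least $169-O(\epsilon)$.

Given a proof, shorten the left-hand sides of all lines of level below $\theta$ until they have level $\theta$. This does not change the cost. Make the proof normal, and delete the vertices of level below $\theta$, which are no longer used. Let $\tau\ge3$ be the lowest level of a vertex of the resulting tree.

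#### 6.1.1 Branches

Call a longest path from the root the *spine*. Divide the other vertices into *branches*, by repeatedly taking an unassigned vertex whose parent is assigned, and following a longest downward path from it.

Suppose that branch $j$ hangs from a vertex of level $L_j$ and ends at level $v_j$. Its mass is $y_j=L_j-v_j$. By construction, no descendant of a vertex of the branch has level below $v_j$, and the path from which it hangs continues at least down to level $v_j$.

Put $E=\sum_jy_j$. The cost is at least $3E$, so we can assume that $E\le57$.

For $\tau\le x<13$, let $N(x)$ be the mass of lines of level above $x$, and put $\Delta(x)=2(13-x)-N(x)$. For $3\le x<\tau$, put $\Delta(x)=-E$. The total mass of all lines is $26-\tau+E$, so the cost equals

$$\tau(26-\tau+E)+\int_\tau^{13}N(x)\,dx=169+3E-\int_3^{13}\Delta(x)\,dx.$$

Our goal is thus to prove that

$$\int_3^{13}\Delta(x)\,dx\le\sum_j3y_j+O(\epsilon).\tag{3}$$

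For $x\ge\tau$, let $\bar x=13-\epsilon t$ be the largest multiple of $\epsilon$ which is at most $x$. Then $N(x)=\epsilon W_t$. Put $q(x)=\epsilon\varphi_t-\bar x$, which is the mass of $t$-free colors beyond those freed by the spine. For $x<\tau$, put $q(x)=0$.

For every branch $j$, the three parts of Lemma 2.4 give

$$\begin{aligned}\Delta(x)&\le q(x)&&\text{for all }x,\\ \Delta(x)&\le2q(x)+x-y_j&&\text{for }x<v_j,\\ \Delta(x)&\le2q(x)+x-L_j&&\text{for }v_j\le x<L_j.\end{aligned}\tag{4}$$

In the second case, the branch avoids $Q_t$ since it has no descendant of length $t$. In the third case, we use the vertices of length $t$ on the branch and on the path from which it hangs. For $x<\tau$, the inequalities are immediate.

Next we bound $q$ in two ways. Let $u_j(x)=\min(x,L_j-x)$ for $v_j\le x<L_j$, and $u_j(x)=0$ otherwise. We claim that

$$q(x)\le\sum_ju_j(x),\qquad q(x)\le\max_{j\colon v_j\le x}(L_j-x)^+,\tag{5}$$

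with $\bar x$ in place of $x$ on the right-hand sides. An empty maximum is zero.

For the first bound, go over the branches in the order in which they were formed. The vertex of level $\bar x$ on branch $j$, if there is one, misses colors of mass $\bar x$. They lie among the colors, of mass $L_j$, missing at the point of attachment. Of the latter, mass $\bar x$ has already been freed by the path from which the branch hangs. So the newly freed mass is at most $u_j(\bar x)$.

For the second bound, all vertices of level $\bar x$ descend from the vertex of the spine whose level is the maximum of $\bar x$ and of all $L_j$ with $v_j\le x$. Every $t$-free color is missing from that vertex.

Replacing $\bar x$ by $x$ changes $u_j$ by at most $\epsilon$ on an interval of length $y_j$, and changes the maximum by at most $\epsilon$. The total effect on our integrals is $O(\epsilon(E+1))=O(\epsilon)$. From now on we suppress this error, and use (5) as written.

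#### 6.1.2 Charging

Call branch $j$ *light* if $\int u_j\le3y_j$, and *heavy* otherwise. If all branches are light, then (3) follows from $\Delta\le q\le\sum_ju_j$.

Otherwise, choose a heavy branch whose point of attachment has the highest level, and denote its parameters by $L,v,y,u$. Since $\int u\le y^2/2$, we have $y>6$, and so $v<7$. Also $L>10$. Indeed, otherwise $9<L\le10$ and $v<4$, which would give

$$\int u-3y=\Bigl(\frac{L^2}4-3L\Bigr)+\Bigl(3v-\frac{v^2}2\Bigr)\le-5+\frac92<0.$$

Put $a=(v-5)^+$. Then $0\le a<2$ and $L>10+a$. We bound $\Delta$ separately on three intervals:

- On $[3,5-a)$, use the last two inequalities of (4) for the chosen branch, and the first bound in (5).
- On $[5-a,5+a)$, use $\Delta\le q\le\sum_ju_j$.
- On $[5+a,13)$, use $\Delta\le q$ and the second bound in (5). This gives $\Delta(x)\le(L-x)^++\sum_jc_j(x)$, where $c_j(x)=(L_j-\max(L,x))^+$ for $x\ge v_j$, and $c_j(x)=0$ otherwise.

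Let $m(x)$ equal 2 on the first interval, 1 on the second, and 0 elsewhere. Note that $\int m=4$. Let $D(x)=y$ for $x<v$, and $D(x)=L$ for $x\ge v$. We obtain $\int\Delta\le R+\sum_jK_j$, where

$$R=\int_3^{5-a}(x-D(x))\,dx+\frac{(L-5-a)^2}2,\qquad K_j=\int mu_j+\int_{5+a}^{13}c_j.$$

We charge $K_j$ to branch $j$, and in addition charge $R$ to the chosen branch. To prove (3), we show that no branch is charged more than $3y_j$. Note that $c_j=0$ whenever $L_j\le L$.

**The chosen branch.** If $v\le5$, its charge is

$$(25-v^2)+8-y(v-3)-L(5-v)+\frac{(L-5)^2}2.$$

If $v>5$, its charge is

$$\frac{(10-v)^2-9}2-y(7-v)+\frac{y^2}2.$$

Both expressions equal $3y+(L-7)(L-13)/2$. This is at most $3y$, since $10<L\le13$.

**Other branches with $L_j\le L$.** The charge is $\int mu_j$. If $y_j\le3$, this is at most $2\cdot y_j^2/2\le3y_j$. If $\int_{v_j}^\infty m\le3$, it is at most $3y_j$ since $u_j\le y_j$.

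In the remaining case $L_j>6$, and the point $z$ with $\int_z^\infty m=3$ satisfies $z>v_j$. Since $\int_3^zm=1$, we have $7/2\le z\le4$. To the right of $z$,

$$\int_z^\infty mu_j\le3(L_j-z)-\int_z^\infty m(x)\min(x-z,L_j-z)\,dx\le3(L_j-z)-\frac94,$$

because, subject to $m\le2$ and total mass 3, the subtracted integral is smallest when $m=2$ on $[z,z+3/2]$. To the left of $z$,

$$\int_{v_j}^zmu_j-3(z-v_j)\le\int_3^z(xm(x)-3)\,dx\le\frac72-\frac32=2,$$

because $m$ is non-increasing and at least 1 on $[3,z]$, and has mass 1 there. Adding the two bounds gives less than $3y_j$.

**Branches with $L_j>L$.** These are light, by the choice of $L$. Since $L_j-L<3$, we have $c_j\le u_j$. Moreover,

$$K_j\le\int u_j+\int_3^5u_j-\int_{5+a}^{13}(u_j-c_j).$$

If $v_j\ge5$, the middle integral vanishes. Otherwise it is at most $8$, while on $[5+a,10+a]$ we have

$$u_j(x)-c_j(x)=\min\bigl(x-(L_j-L),\,L-x\bigr)\ge\min(x-3,\,10+a-x).$$

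The last integral is then at least $\int_0^5\min(2+s,5-s)\,ds=41/4>8$. In both cases $K_j\le\int u_j\le3y_j$.

This proves (3), and so $\lambda(r)\le89/169+O(1/r)$.

### 6.2 Lower bound

Let $r\ge6$, and let $p$ be prices under which every legal proof costs at least 1. Put $G_t=p_0+\dots+p_{t-1}$. By (1), we need a lower bound on $G_r$.

For $t<r$, consider the proof which runs $1\dots t$ and derives each $o_i$ from the longest prefix of $1\dots t$ missing $i$. It shows that

$$\delta_t:=2G_t+(r-t)p_t-1\ge0.$$

If $\delta_t\ge\delta$ and $t\le r-2$, then

$$1+\delta-2G_{t+1}\le\Bigl(1-\frac2{r-t}\Bigr)(1+\delta-2G_t).\tag{6}$$

Iterating (6) with $\delta=0$ gives, for $1\le n\le r$,

$$1-2G_{r-n}\le\frac{n(n-1)}{r(r-1)}\le\Bigl(\frac nr\Bigr)^2.\tag{7}$$

This is the counterpart for prices of a basic estimate in [BFFG20]. That paper and [KMZ18] go beyond $1/2$ by exchanging the roles of early and late parts. We do the same, using four orders.

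Divide the colors into ordered blocks $B_1,\dots,B_4$ of sizes

$$n_1=n_2=\lfloor3r/16\rfloor,\qquad n_3=\lfloor r/4\rfloor,\qquad n_4=r-2n_1-n_3\ge2n_1,$$

and put $\nu_i=n_i/r$. Let $\delta$ be the minimum of $\delta_t$ over $r-n_4\le t<r-n_1$, attained at $t^*$. The product of the factors in (6) over this range is at most $(n_1/n_4)^2\le1/4$. Together with (7), this gives $1+\delta-2G_{r-n_1}\le\delta/4+\nu_1^2$, that is,

$$1-2G_{r-n_1}\le\nu_1^2-\tfrac34\delta.\tag{8}$$

Now consider the orders

$$\pi_1=B_4B_3B_2B_1,\quad\pi_2=B_4B_3B_1B_2,\quad\pi_3=B_4B_1B_2B_3,\quad\pi_4=B_1B_2B_3B_4.$$

Note that $\pi_i$ ends with $B_i$. We construct a legal proof which first runs $\pi_1$, at cost $G_r$. It then derives, in order, the missing symbols of $C_{\pi_2}$, the missing symbols of $C_{\pi_3}$, the first $t^*$ symbols along $\pi_4$, and $O$. A symbol of color $c\in B_i$ is derived from the prefix of $\pi_i$ preceding $c$, truncated to length at most $t^*$ when $i=4$. Each such prefix is available when it is needed.

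For $i\le3$, deriving one symbol of each color in $B_i$ costs $G_r-G_{r-n_i}$. After running $\pi_1$, we do this four times for $B_1$, four times for $B_2$, and three times for $B_3$. The symbols with colors in $B_4$ cost

$$2(G_{t^*}-G_{r-n_4})+(r-t^*)p_{t^*}=1+\delta-2G_{r-n_4}\le\delta+\nu_4^2.$$

The whole proof costs at least 1, so by (7) and (8),

$$\begin{aligned}1&\le G_r+8(G_r-G_{r-n_1})+3(G_r-G_{r-n_3})+\delta+\nu_4^2\\&\le12G_r-\tfrac{11}2+4\nu_1^2+\tfrac32\nu_3^2+\nu_4^2-2\delta\\&\le12G_r-\tfrac{11}2+\tfrac38+O(1/r).\end{aligned}$$

Hence $\lambda(r)\ge49/96-O(1/r)$.

Finally, $\rho$ is non-increasing, since we can pad an instance with parts consisting of a single worthless element. Therefore $\rho(r)\ge\rho(r')\ge\lambda(r')$ for all $r'\ge r$. Letting $r'\to\infty$ gives $\rho(r)\ge49/96$.

## 7 Methodology

None of the arguments relies on a computer search. We briefly indicate where the numbers come from.

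### 7.1 Upper bounds

The prices in Section 3.1 are the unique ones under which the five proofs of Section 3.2 all cost $720$. The example in Section 5.1 extends the symmetric set systems of [Fil18], whose points are indexed by one color, by allowing points indexed by two.

The prices in Section 6.1 start from the linear profile, under which the single-run proofs give only $1/2$, and flatten its cheap end. The constants $3,5,13$ were chosen to keep the charging argument short, and we do not expect $89/169$ to be sharp.

### 7.2 Lower bounds

If an instance had ratio $199/360$, then all five proofs of Section 3.2 would be tight for it, under every renaming of the colors. Tightness of the fourth proof forces $s_3$ to have marginal value zero with respect to $\{s_4,s_{45},o_4,o_5\}$. A legal proof cannot exploit this, since it pays for every symbol that it derives. Uncrossing with a tight copy of the fourth proof supplies such a symbol at no net cost, and this is the role of $Z$ in both proofs of Section 5.2.

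The exact value of $\rho(5)$ remains open, as does the question whether $\lambda(r)<\rho(r)$ for all $r\ge5$.

## References

[ANS16] Mahmoud Abo Khamis, Hung Q. Ngo, and Dan Suciu. Computing join queries with functional dependencies. In *Proc. PODS 2016*. arXiv:1604.00111.

[BB12] Paul Balister and Béla Bollobás. Projections, entropy and sumsets. *Combinatorica*, 32(2):125–141, 2012.

[BFFG20] Niv Buchbinder, Moran Feldman, Yuval Filmus, and Mohit Garg. Online submodular maximization: beating 1/2 made simple. *Math. Programming*, 183:149–169, 2020.

[BTW26] Xiaohui Bei, Zhihao Gavin Tang, and Wenhao Wu. Beating one half for online bipartite matching with reusable resources. arXiv:2610.01993, 2026.

[Fil18] Yuval Filmus. Random order greedy up to 4 parts. Manuscript, 2018.

[FNW78] Marshall L. Fisher, George L. Nemhauser, and Laurence A. Wolsey. An analysis of approximations for maximizing submodular set functions—II. *Math. Programming Study*, 8:73–87, 1978.

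[KMZ18] Nitish Korula, Vahab Mirrokni, and Morteza Zadimoghaddam. Online submodular welfare maximization: Greedy beats 1/2 in random order. *SIAM J. Comput.*, 47(3):1056–1086, 2018.
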